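\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\pr{\mathrm{pr}}
\def\var{\mathrm{var}}
\def\G{\mathbf{G}}
\def\W{\mathbf{W}}
\def\M{\mathbf{M}}
\def\bS{\mathbf{S}}
\def\cA{\mathcal{A}}
\def\cX{\mathcal{X}}
\def\avg{\operatorname{avg}}

\begin{document}
\title{\bf Exact Asymptotic Minimax Power of Weighted Similarity Tests against Reversible Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We develop an optimality theory for tests of serial independence based on lag-weighted similarities. The similarity is any bounded positive semidefinite kernel, and the alternatives are functions of reversible Markov chains with a spectral gap. Dependence is measured by the predictable variance of the kernel features. No smoothness or dimension restriction is imposed. When the series is long relative to the relaxation time and the null variability of the similarity, we find the exact asymptotic minimax power among all tests, for every marginal distribution and fixed forecast horizon. A weighted similarity test with explicit geometric weights attains it. We also find the exact cost of adapting to the horizon, in an iterated limit, and finite-sample separation rates. For a growing number of independent coordinates with unknown marginals, four time points are necessary and sufficient for uniformly consistent testing. Without reversibility, no test has nontrivial worst-case power when the marginal is atomless.
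\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we observe $X_1,\dots,X_n$ from a stationary sequence of vectors, functions, networks or other objects, and wish to test
\[
\mathsf H_0:\ \text{the sequence is i.i.d.}\quad\text{vs.}\quad \mathsf H_a:\ \text{the sequence is serially dependent.}
\]
We ask how weak a nonlinear dependence can be detected when the dimension is unrestricted, and which test detects it.

One group of methods examines autocorrelations. It begins with the portmanteau test \citep{bp} and includes high-dimensional max-type and sum-type tests \citep{cyz,llyy}. Rate optimality is known for univariate autocorrelation alternatives \citep{ggl} and for sparse correlation alternatives in high dimensions \citep{csf}. These results do not cover uncorrelated alternatives such as stochastic volatility.

A second group uses generalized spectra, distance covariance or the Hilbert--Schmidt independence criterion \citep{hong,jgs,lxz}. These tests detect fixed nonlinear alternatives, but can lose that ability as the dimension grows \citep{zzys,lxz}. Related minimax results treat independent pairs under smoothness assumptions \citep{bks,almm}, or goodness of fit for chains with finitely many states \citep{wk}.

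\citet{wise} proposed the WISE statistic $\sum_{i,j}w(|i-j|)S(X_i,X_j)$, which is linear in a similarity $S$. In their simulations it retains power against uncorrelated alternatives in high dimensions. Their large-sample consistency theorem assumes that the centered statistic, divided by $\sqrt n$, diverges. Their theorem for the high-dimension-low-sample-size (HDLSS) regime uses squared Euclidean distance and so concerns correlated alternatives. Their work leaves open which alternatives the statistic is guaranteed to detect, which weights are best, and whether another test could do better. They also pose the problem of combining several weights.

We answer these questions for functions of reversible Markov chains with a spectral gap, and bounded positive semidefinite $S$. Let $\eta_h$ be the variance of the best $h$-step forecast of the features of $S$. Let $\sigma^2$ be the variance of the doubly centered similarity of an independent pair, and let $\tau$ bound the relaxation time. The data may consist of $m\ge1$ independent blocks; $m=1$ imposes no cross-sectional structure.

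First, suppose that $h$ is fixed, $\tau\ge4h$ and $n\sigma^2/\tau^2\to\infty$. We prove that the largest worst-case power of a level-$\alpha$ test over the alternatives with
\[
\eta_h\ \ge\ \delta\,\frac{\sigma}{\sqrt{nm}}\,\Big\{\frac{(h-1)^{h-1}}{h^h}\Big\}^{1/2}
\]
converges to $\Phi(\delta-z_{1-\alpha})$. This holds for every choice of similarity and marginals satisfying these conditions, and for every growth rate of $m$. The bound is attained by a pair of WISE statistics with geometric weights on the even lags. For $h=1$, all the weight goes to lag two. Second, if the horizon is only known to be at most $H$, the critical value of $\delta$ is $\sqrt{2\log\log H}$, as $n$ and then $H$ tend to infinity. Third, for $m=1$ and $2\le\tau\le n$, the finite-sample separation rate for $\eta_1$ is $\tau/n+\sigma/\sqrt n$, provided that the feature variance is bounded away from zero. Fourth, for fixed $\tau\ge2$ and $\sigma$ bounded away from zero, the rate is $(nm)^{-1/2}$ for every $n\ge4$, while for $n\le3$ no test has nontrivial worst-case power. Finally, we show that reversibility cannot be dropped.

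Several ingredients have precedents. The spectral representation of reversible autocovariances, and their positivity at even lags, are standard in Markov chain Monte Carlo \citep{geyer,lwk,bs}. For a Markov series, $\eta_1$ is the numerator of the kernel coefficient of \citet{dgs}, which extends that of \citet{chatterjee}. Our negative result for irreversible chains is a serial counterpart of \citet{bd}. The closest optimality results are those of \citet{chp} for Markov switching in parametric models and \citet{ap} for ARMA$(1,1)$ errors. Their scores already involve geometrically weighted lagged products, and our least favorable models use the weak-switching scale of \citet{chp}. Here we show that such models are least favorable in a nonparametric class, and that one test attains their power uniformly over the class. Iterated-logarithm costs of adaptation are familiar from \citet{spokoiny} and \citet{ggl}.

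Section~\ref{sec:method} defines the alternatives and the tests. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:conc} discusses their limits. All proofs are in the Supplementary Material that follows.

\section{Method}\label{sec:method}

Section~\ref{sec:sim} relates similarities to predictability. Section~\ref{sec:stat} constructs the statistics, and Section~\ref{sec:weights} derives their weights.

\subsection{Similarity and predictability}\label{sec:sim}

Write $X_t=(X_{t1},\dots,X_{tm})$ and $N=nm$. The $m$ block processes are mutually independent. Block $b$ takes values in a standard Borel space $\cX$ and has marginal distribution $G_b$; put $\G=(G_1,\dots,G_m)$. We omit the index $b$ when discussing one block.

Throughout, $S(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ is a measurable map into the unit ball of a separable real Hilbert space. We call $S$ characteristic if $G\mapsto\int\varphi\,dG$ is injective. Gaussian and Laplace kernels on $\mathbb R^p$ are examples. For one block define
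\[
f=\varphi-\int\varphi\,dG,\quad k(x,y)=\langle f(x),f(y)\rangle,\quad v=\int\|f\|^2dG,\quad \sigma^2=\iint k^2\,dG\,dG .
\]
Then $\|f\|\le2$ and $\sigma\le v\le1$. The ratio $v^2/\sigma^2$ is an effective dimension of the features.

For $\tau\ge1$, let $\cA_2(\G,\tau)$ be the class of processes with marginals $\G$ in which every block satisfies the following condition.
\begin{itemize}
\item[(C1)] $X_t$ is a fixed measurable function of $Y_t$, where $\{Y_t\}_{t\in\mathbb Z}$ is a stationary reversible Markov chain on a standard Borel space. Its transition operator $P$ has norm at most $1-1/\tau$ on square-integrable functions with mean zero.
\end{itemize}
Let $\cA_1(\G,\tau)$ be the subclass in which $P$ is also positive semidefinite. The chain may be unobserved and may differ between blocks. Conditionally independent observation noise is allowed, because adjoining the observation to the state only adds zero to the spectrum. Examples include stochastic volatility with Gaussian AR(1) log-volatility, reversible hidden Markov models, and sampled reversible diffusions with a spectral gap.

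For one block and integers $h,j\ge1$, put
\[
\eta_h=\E\big\|\E\{f(X_h)\mid Y_0\}\big\|^2,\qquad \gamma(j)=\E S(X_0,X_j)-\iint S\,dG\,dG=\E k(X_0,X_j).
\]
By Jensen's inequality, $\eta_h$ is at least the variance of the best forecast from the entire observed past. Equality holds when $Y_t=X_t$. When $m>1$, the symbols $v,\sigma^2,\eta_h,\gamma(j)$ denote averages over the blocks.

\begin{proposition}\label{prop:spec}
For a process in $\cA_2(\G,\tau)$ there is a finite positive measure $\nu$ on $[-1+1/\tau,1-1/\tau]$ such that
\[
\gamma(j)=\int\lambda^j\,\nu(d\lambda),\qquad \eta_h=\gamma(2h).
\]
In $\cA_1(\G,\tau)$, the measure is carried by $[0,1)$. If $S$ is characteristic, then for each $h$ we have $\eta_h=0$ if and only if $\mathsf H_0$ holds.
\end{proposition}

Thus, for characteristic $S$, the mean similarity at lag two responds to every form of dependence in the class. It also measures predictability without estimating a regression function.

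\subsection{Test statistic}\label{sec:stat}

Let $n\ge4$, and let $w_0=0$ and $w_1,w_2,\ldots\ge0$ be weights. Put $A_{ij}=w_{\min(|i-j|,\,n-|i-j|)}$. The rows of this matrix have a common sum $\Omega$. Define $\W=[W_{ij}]$ by
\[
W_{ij}=A_{ij}-\frac{\Omega}{n-3}\,\mathbf 1\{2\le|i-j|\le n-2\}.
\]
Its entries depend only on $|i-j|$, and its diagonal and row sums vanish. For a symmetric matrix $\M$, put
\begin{equation}\label{eq:T}
T(\M)=\sum_{i<j}W_{ij}M_{ij},\qquad V(\M)=\frac{\|\W\|_{\rm F}^2\,\|\mathring\M\|_{\rm F}^2}{2n(n-3)} .
\end{equation}
Here $\mathring\M$ is the orthogonal projection of $\M$ onto the symmetric matrices with zero diagonal and zero row sums, which is the U-centering of \citet{sr}. We have $T(\M)=T(\mathring\M)$. Under a uniform permutation of the indices, $T(\M)$ has mean zero and variance $V(\M)$. This is Theorem~1 of \citet{wise} in the case of zero row sums.

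Let $\bS_b=[S(X_{ib},X_{jb})]_{i,j}$. Subtract its row and column means and add its grand mean to obtain $[\hat k_{b,ij}]$, and let $\bS_b'=[\hat k_{b,ij}^2]$. With $0/0=0$, define
\[
Z=\frac{\sum_bT(\bS_b)}{\{\sum_bV(\bS_b)\}^{1/2}},\qquad
Z'=\frac{\sum_bT(\bS'_b)}{\{\sum_bV(\bS'_b)\}^{1/2}},\qquad
\hat\sigma^2=\frac1{mn^2}\sum_b\|\mathring\bS_b\|_{\rm F}^2 .
\]
Under $\mathsf H_0$, given the unordered observations of each block, $Z$ and $Z'$ have mean zero and variance at most one.

The second statistic is used because an alternative can inflate the variance of $Z$ while barely changing its mean. Such inflation raises the squared similarities at the weighted lags, and $Z'$ detects it.

\begin{remark}[Non-Euclidean data]
These statistics do not change if $a(x)+a(y)$ is added to $S(x,y)$. After rescaling, they therefore cover the negative of any bounded metric of negative type. This includes the $\ell_1$, Frobenius, $L^2$ and Wasserstein similarities of \citet{wise}, restricted to bounded sets.
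\end{remark}

\subsection{Choice of weight functions}\label{sec:weights}

Fix the class $\cA_d$, with $d\in\{1,2\}$, and a horizon $h\ge1$. With $0^0=1$, put
\begin{equation}\label{eq:w}
\ell=\frac{2h}{d},\qquad \rho=\sqrt{1-1/\ell},\qquad \kappa_\ell=\frac{\ell^\ell}{(\ell-1)^{\ell-1}},\qquad
w_j=\begin{cases}\rho^{\,j/d-1},&j\in\{d,2d,\dots\},\\0,&\text{otherwise.}\end{cases}
\end{equation}
Then $\sum_jw_j^2=\ell$. The signal collected by these weights is $\theta=\sum_jw_j\gamma(j)$.

\begin{proposition}\label{prop:w}
Every process in $\cA_d(\G,\tau)$ satisfies $\theta\ge\sqrt{\ell\kappa_\ell}\,\eta_h$ and $\theta\ge\eta_1$.
\end{proposition}

\noindent\textbf{Reversible alternatives} ($d=2$). Odd lags receive no weight, since positive and negative eigenvalues can cancel there. For $h=1$, only $w_2$ is nonzero.

\medskip\noindent\textbf{Positive alternatives} ($d=1$). Here $\gamma(j)$ decreases with $j$, as in the proximity-type alternatives of \citet{wise}. The weights belong to their geometric family, with a specific decay rate. For $h=1$, $w_j$ is proportional to $2^{-j/2}$ and $\kappa_2=4$.

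\medskip
Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Using the weights \eqref{eq:w}, our test is
\[
\psi_{h,\alpha}=\mathbf 1\big\{Z>z_{1-\alpha}\ \text{ or }\ Z'>(n\hat\sigma^2)^{1/4}\big\}.
\]
It does not depend on $\G$ or $\tau$.

\section{Theoretical Properties}\label{sec:theory}

Section~\ref{sec:exact} gives exact asymptotic results, and Section~\ref{sec:rates} gives finite-sample results. Throughout, $\alpha,\beta\in(0,1)$, tests may be randomized, and $\E_0$ denotes expectation under $\mathsf H_0$ with marginals $\G$.

\subsection{Exact minimax power}\label{sec:exact}

Let $n\to\infty$. The space $\cX$ and the quantities $S,m,\G,\tau$ may all depend on $n$, subject to
\begin{itemize}
\item[(C2)] $n\sigma^2/\tau^2\to\infty$.
\end{itemize}
For fixed $d$ and $\delta>0$, define
\[
\eta_h^*(\delta)=\frac{\delta\sigma}{\sqrt{\kappa_\ell N}},\qquad
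\mathcal B_h(\delta)=\big\{\text{processes in }\cA_d(\G,\tau)\text{ with }\eta_h\ge\eta_h^*(\delta)\big\}.
\]

\begin{theorem}[Exact minimax power]\label{thm:exact}
Fix $d$, $h$ and $\delta>0$. Assume (C2) and $\tau\ge4h$.
\begin{itemize}
\item[(a)] We have $\E_0\psi_{h,\alpha}\to\alpha$ and
\[
\inf_{\mathcal B_h(\delta)}\E\psi_{h,\alpha}\ \to\ \Phi(\delta-z_{1-\alpha}).
\]
\item[(b)] Every sequence of tests $\psi_n$ with $\limsup\E_0\psi_n\le\alpha$, even one that uses $\G$ and $\tau$, satisfies
\[
\limsup_{n\to\infty}\ \inf_{\mathcal B_h(\delta)}\E\psi_n\ \le\ \Phi(\delta-z_{1-\alpha}).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Condition (C2) does not involve $m$. It covers independent coordinates whose number grows arbitrarily fast, when $\tau$ is bounded and $\sigma$ is bounded away from zero. For $m=1$, bounded $\tau$ and $v$ bounded away from zero, it requires the effective dimension to be $o(n)$. The lower bound holds for each $\G$, so not knowing the marginals costs no worst-case power.
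\end{remark}

The next theorem shows how to combine weights when the horizon is unknown.

\begin{theorem}[Adaptation]\label{thm:adapt}
Fix $d$ and $\chi>0$. For each integer $H\ge3$, consider a sequence of problems satisfying (C2) and $\tau\ge4H$. Put $\mathcal U_H=\bigcup_{h\le H}\mathcal B_h(\chi\sqrt{2\log\log H})$.
\begin{itemize}
\item[(a)] If $\chi>1$, choose $\chi_1\in(1,\chi)$ and let $\mathcal H=\{\lceil\chi_1^i\rceil:i=0,1,\dots\}\cap[1,H]$. The test $\psi=\max_{h\in\mathcal H}\psi_{h,\alpha/|\mathcal H|}$ satisfies $\limsup_n\E_0\psi\le\alpha$ and
\[
\lim_{H\to\infty}\liminf_{n\to\infty}\ \inf_{\mathcal U_H}\E\psi=1 .
\]
\item[(b)] If $\chi<1$, any tests $\psi_{n,H}$ with $\limsup_n\E_0\psi_{n,H}\le\alpha$ satisfy
\[
\limsup_{H\to\infty}\limsup_{n\to\infty}\ \inf_{\mathcal U_H}\E\psi_{n,H}\le\alpha .
\]
\end{itemize}
\end{theorem}

\subsection{Finite-sample separation rates}\label{sec:rates}

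We now drop (C2). We first consider one block, with arbitrary dimension and arbitrary dependence among its coordinates.

\begin{theorem}[Arbitrary cross-sectional dependence]\label{thm:rate}
Let $m=1$ and $n\ge4$. There are $c,C>0$, depending only on $\alpha$ and $\beta$, for which the following hold.
\begin{itemize}
\item[(a)] Take $w_j=\mathbf 1\{j=2\}$ and reject when $\max(Z,Z')>\sqrt{2/\alpha}$. This test has level at most $\alpha$ for every $G$. Its power is at least $1-\beta$ at every process in $\cA_2(G,\tau)$ with
\[
\eta_1\ge C\Big(\frac\tau n+\frac{\sigma}{\sqrt n}\Big).
\]
\item[(b)] Suppose that $2\le\tau\le n$ and $v>0$. Every test with $\E_0\psi\le\alpha$ has power at most $\alpha+\beta$ at some process in $\cA_1(G,\tau)$ with $\eta_1\ge cv(\tau/n+\sigma/\sqrt n)$.
\end{itemize}
\end{theorem}

For $v$ bounded away from zero, the two bounds match. A larger effective dimension then makes testing easier, until the rate reaches $\tau/n$. That floor comes from alternatives whose dependence is confined to rare episodes. It rules out uniform HDLSS consistency without some cross-sectional assumption. With independent blocks, the statistic
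\[
T_{2,3}=\frac1m\sum_{b=1}^m\Big\{\frac1{n-2}\sum_{t=1}^{n-2}S(X_{tb},X_{t+2,b})-\frac1{n-3}\sum_{t=1}^{n-3}S(X_{tb},X_{t+3,b})\Big\}
\]
is effective at the smallest possible sample size.

\begin{theorem}[HDLSS regime]\label{thm:hdlss}
There are $c,C>0$, depending only on $\alpha$ and $\beta$, for which the following hold for every $m$.
\begin{itemize}
\item[(a)] For $n\ge4$, reject when $T_{2,3}>\{128/(\alpha N)\}^{1/2}$. This test has level at most $\alpha$ for every $\G$. Its power is at least $1-\beta$ at every process in $\cA_2(\G,\tau)$ with $\eta_1\ge C\tau^{3/2}/\sqrt N$.
\item[(b)] Suppose that $\tau\ge2$ and $N\sigma^2\ge1$. Every test with $\E_0\psi\le\alpha$ has power at most $\alpha+\beta$ at some process in $\cA_1(\G,\tau)$ with $\eta_1\ge c\sigma/\sqrt N$.
\item[(c)] Let $n\le3$ and $\varphi(x_+)\ne\varphi(x_-)$. Every test that has level at most $\alpha$ for all marginals has power at most $\alpha$ at some process in $\cA_2(\G,2)$ with $\eta_1=\|\varphi(x_+)-\varphi(x_-)\|^2/16$. Here each $G_b$ is uniform on $\{x_+,x_-\}$.
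\end{itemize}
\end{theorem}

\begin{remark}
The test in (a) also handles the nonlinear moving average $X_t=\epsilon_t\epsilon_{t-1}\epsilon_{t-2}$ with standard normal innovations, simulated by \citet{wise}. Given $\epsilon_0$, the variables $X_0$ and $X_2$ are i.i.d., with a law that varies with $|\epsilon_0|$. Also $X_0$ and $X_3$ are independent. For characteristic $S$ this gives $\gamma(2)>0=\gamma(3)$. By the law of large numbers over independent coordinates, the power tends to one for each fixed $n\ge4$ as $m\to\infty$.
\end{remark}

The last theorem shows that the lower bounds do not depend on the chain being hidden, and that reversibility is needed for the upper bounds.

\begin{theorem}[Observed Markov chains]\label{thm:markov}
Suppose that the marginals are atomless.
\begin{itemize}
\item[(a)] Part (b) of each of Theorems~\ref{thm:exact}--\ref{thm:hdlss} remains true if the alternatives are required to have $Y_t=X_t$ in every block.
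\item[(b)] Let $m=1$. For every $n$, every $\varepsilon>0$ and every test with $\E_0\psi\le\alpha$, there is a stationary Markov chain with marginal $G$, not required to be reversible, such that $X_0$ and $X_2$ are independent and
\[
\E\big\|\E\{f(X_1)\mid X_0\}\big\|^2\ge v-\varepsilon,\qquad \E\psi\le\alpha+\varepsilon .
\]
\end{itemize}
\end{theorem}

Since $v$ is the total feature variance, the chain in (b) is almost perfectly predictable.

\section{Conclusion}\label{sec:conc}

Reversibility turns predictability into a mean similarity. Under (C2), weighted similarity tests then attain the best worst-case power of any test, and the forecast horizon determines their weights.

The optimality is relative to the predictability measured by the chosen similarity; we do not address how to choose $S$. The theorems do not cover unbounded similarities or general irreversible models such as GARCH. Theorem~\ref{thm:markov}(b) shows that an irreversible theory needs some other structural assumption. The exact constants when (C2) fails, including the case of fixed $n$, remain open.

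\appendix
\section*{Supplementary Material}

Write $f_t=f(X_t)$, $k_{st}=\langle f_s,f_t\rangle$ and $\bar f=n^{-1}\sum_{t=1}^nf_t$. We also regard $f$ as a function of the state $Y$. We use the following consequence of \citet[Theorem~2.3]{mcleish}. If a martingale difference array is bounded by constants tending to zero, and its row sums of squares converge in probability to a constant $I$, then its row sums converge in distribution to $N(0,I)$.

\section{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:spec}]
Expand $f$ in an orthonormal basis, add the spectral measures of its coordinates with respect to the self-adjoint operator $P$, and average over blocks. This gives $\nu$, because in each block $\gamma(j)=\langle f,P^jf\rangle_{L^2}$. Also $\eta_h=\|P^hf\|_{L^2}^2=\gamma(2h)$.

If $\eta_h=0$, then $\nu$ is carried by $\{0\}$, so $Pf=0$ in every block. For characteristic $S$, the conditional law of $X_1$ given $Y_0$ is then $G$. By the Markov property, $X_1$ is independent of $\{Y_t\}_{t\le0}$, and stationarity gives $\mathsf H_0$. Conversely, $\mathsf H_0$ gives $\gamma(2h)=0$.
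\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:w}]
Put $y=\lambda^d$, which lies in $[0,1)$ for $\nu$-almost every $\lambda$. Then $\theta=\int y(1-\rho y)^{-1}d\nu$ and $\eta_h=\int y^\ell d\nu$. The function $y^{\ell-1}(1-\rho y)$ is maximized at $y=\rho$, where it equals $\rho^{\ell-1}/\ell=(\ell\kappa_\ell)^{-1/2}$. This proves the first inequality. The second follows from $y/(1-\rho y)\ge y\ge\lambda^2$.
\end{proof}

\section{Lemmas for the Upper Bounds}

In this section the process lies in $\cA_d(\G,\tau)$, the weights are \eqref{eq:w}, and $c,C>0$ depend only on $h$. For one block put
\[
\bar w=\sum_jw_j,\qquad s_j^2=\E k_{0j}^2,\qquad s^2=\bar w^{-1}\sum_jw_js_j^2 .
\]
For $m>1$, $s_j^2$ and $s^2$ denote block averages. The spectral argument above, applied to $f\otimes f$, shows that
\begin{equation}\label{eq:sj}
s_j^2\ge\sigma^2\quad\text{whenever }w_j>0 .
\end{equation}
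For any array with $|u_{st}|\le16$,
\begin{equation}\label{eq:edge}
\Big|\sum_{i<j}A_{ij}u_{ij}-\sum_{t=1}^n\sum_{j\ge1}w_ju_{t-j,t}\Big|\le C .
\end{equation}
Indeed, the sums differ only at lags above $n/2$ and at terms with $t-j\le0$. The total weight of these terms is at most a constant multiple of $\sum_jjw_j$.

\begin{lemma}\label{lem:var}
Consider one block. Let $F_t=F(Y_{t-j},\dots,Y_t)$ be square integrable with values in a Hilbert space, where $j\ge0$. For any interval $\mathcal I$ of integers,
\[
\E\Big\|\sum_{t\in\mathcal I}(F_t-\E F_t)\Big\|^2\le2|\mathcal I|(j+\tau)\,\E\|F_0\|^2 .
\]
Moreover, $\E\|\bar f\|^4\le C\tau^2/n^2$.
\end{lemma}

\begin{proof}
Let $\lambda_0=1-1/\tau$. The covariance of $F_0$ and $F_i$ is at most $\E\|F_0\|^2$ in absolute value. For $i\ge j$, conditioning on $Y_0$ and $Y_{i-j}$ improves this by the factor $\lambda_0^{i-j}$. Summation gives the first claim.

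For the second, expand $n^4\E\|\bar f\|^4$ into expectations of products of two inner products. Order the four times of a term as $t_1\le t_2\le t_3\le t_4$. The product is linear in $f_{t_4}$ with a coefficient of norm at most $8$. Conditioning on the chain up to $t_3$ bounds its absolute expectation by $8\lambda_0^{t_4-t_3}$. Reversing time gives the bound $8\lambda_0^{t_2-t_1}$. The total is therefore at most $Cn^2\sum_{i,j\ge0}\lambda_0^{\max(i,j)}\le Cn^2\tau^2$.
\end{proof}

\begin{lemma}\label{lem:mart}
For one block, let $T=T(\bS)$, $K_t=\sum_jw_jk_{t-j,t}$ and $D_t=K_t-\E(K_t\mid Y_{t-1},Y_{t-2},\dots)$. Then $|D_t|\le C$, $\E D_t^2\le Cs^2$ and $\E(K_t-D_t)^2\le C\theta$. Furthermore,
\[
T=\E T+\sum_{t=1}^nD_t+R,\qquad \E R=0,\quad \E R^2\le C(n\tau\theta+\tau^2),\quad |\E T-n\theta|\le C\tau\theta .
\]
\end{lemma}

\begin{proof}
We have $|K_t|\le4\bar w$ and $\E D_t^2\le\E K_t^2\le\bar w^2s^2$. Also
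\[
K_t-D_t=\sum_jw_j\langle f_{t-j},Pf(Y_{t-1})\rangle .
\]
Each inner product has second moment at most $4\eta_1\le4\theta$. Minkowski's inequality gives $\E(K_t-D_t)^2\le C\theta$. Together with Lemma~\ref{lem:var}, it also gives
\[
\var\sum_{t=1}^n(K_t-D_t)\le\Big[\sum_jw_j\{8n(j+\tau)\theta\}^{1/2}\Big]^2\le Cn\tau\theta .
\]
Since $\W$ has zero row sums, $T=\sum_{i<j}W_{ij}k_{ij}$. Use \eqref{eq:edge} and the identity $2\sum_{i<j}k_{ij}=n^2\|\bar f\|^2-\sum_i\|f_i\|^2$, noting that the centering term in $\W$ omits only $n$ pairs. This gives $|T-\sum_tK_t|\le C(1+n\|\bar f\|^2)$. By Lemma~\ref{lem:var}, this difference has second moment at most $C\tau^2$. The bound on $R$ follows.

Finally,
\[
\E T=\sum_{j=1}^{n-1}(n-j)w_{\min(j,n-j)}\gamma(j)-\frac{\Omega}{n-3}\sum_{j=2}^{n-2}(n-j)\gamma(j).
\]
The propositions give $0\le w_1\gamma(1)\le\theta$ and $|\gamma(j)|\le(1-1/\tau)^{j-2}\theta$ for $j\ge2$. As in \eqref{eq:edge}, the first sum is within $C\theta$ of $n\theta$. The second term is at most $C\tau\theta$ in absolute value.
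\end{proof}

\begin{lemma}\label{lem:scale}
Define
\[
\check\sigma^2=\frac1{mn^2}\sum_b\sum_{i,j}\hat k_{b,ij}^2,\qquad \hat s^2=\frac1{N\bar w}\sum_b\sum_{i<j}A_{ij}\hat k_{b,ij}^2 .
\]
Then
\begin{equation}\label{eq:scale}
\E(\hat\sigma-\sigma)^2+\E(\check\sigma-\sigma)^2+\E(\hat s-s)^2\le C\tau/n .
\end{equation}
Whenever the expression in parentheses is positive,
\begin{equation}\label{eq:guard}
Z'\ge\frac{c\sqrt N}{\check\sigma}\Big(\hat s^2-\frac n{n-3}\check\sigma^2\Big).
\end{equation}
Also $\sum_bV(\bS_b)=\ell_nN\hat\sigma^2$, where $\ell_n$ is deterministic, $\ell_n\le C$ and $\ell_n\to\ell$.
\end{lemma}

\begin{proof}
Each quantity in \eqref{eq:scale} is a root mean square over blocks. By the triangle inequality in $\mathbb R^m$, it suffices to treat one block.

Let $\hat\Sigma=n^{-1}\sum_tf_t\otimes f_t$. Then $n^{-1}\|[k_{ij}]\|_{\rm F}=\|\hat\Sigma\|_{\rm HS}$ and $\sigma=\|\E\hat\Sigma\|_{\rm HS}$. By Lemma~\ref{lem:var}, their mean squared difference is at most $C\tau/n$, and $\E\|\bar f\|^2\le2\tau/n$. Since $\hat k_{ij}=\langle f_i-\bar f,f_j-\bar f\rangle$, we have $|\hat k_{ij}-k_{ij}|\le6\|\bar f\|$. This proves the bound for $\check\sigma$.

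The matrix $\mathring\bS$ is also the projection of $[k_{ij}]$. Deleting the diagonal of $[k_{ij}]$ changes its norm by at most $4\sqrt n$. For a symmetric $\M$ with zero diagonal, $\M-\mathring\M$ is its projection onto the range of the map $a\mapsto[a_i+a_j]_{i\ne j}$. The squared singular values of this map are at least $2(n-2)$, so
\[
\|\M-\mathring\M\|_{\rm F}^2\le\frac{2}{n-2}\sum_i\Big(\sum_jM_{ij}\Big)^2 .
\]
As $|\sum_{j\ne i}k_{ij}|\le2n\|\bar f\|+4$, the bound for $\hat\sigma$ follows.

Let $s_*^2=(n\bar w)^{-1}\sum_{t=1}^n\sum_jw_jk_{t-j,t}^2$. By \eqref{eq:edge}, $|\hat s-s_*|\le6\|\bar f\|+Cn^{-1/2}$. We have $\E s_*^2=s^2$. Lemma~\ref{lem:var} and $k^4\le16k^2$ give
\[
\var(s_*^2)\le\frac Cn\Big\{\sum_jw_j(j+\tau)^{1/2}s_j\Big\}^2\le\frac{C\tau s^2}{n}.
\]
Hence $\E(s_*-s)^2\le\var(s_*^2)/s^2\le C\tau/n$ if $s>0$, and $s_*=0$ almost surely if $s=0$. This proves \eqref{eq:scale}.

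Since $\Omega\le2\bar w$, the numerator of $Z'$ is at least $N\bar w\{\hat s^2-n\check\sigma^2/(n-3)\}$. Since $|\hat k_{b,ij}|\le4$ and $\|\W\|_{\rm F}^2\le Cn$, its squared denominator is at most $CN\check\sigma^2$. A nonzero numerator forces a nonzero denominator, so \eqref{eq:guard} holds. The last assertion follows from \eqref{eq:T} and $\|\W\|_{\rm F}^2/(2n)\to\sum_jw_j^2=\ell$.
\end{proof}

\section{Lemmas for the Lower Bounds}

We first approximate $k$ by the covariance of bounded features. The bound on the features must not depend on $S$ or $G$. Below, $\avg$ denotes the uniform average over $[J]=\{1,\dots,J\}$.

\begin{lemma}\label{lem:feat}
For each $\varepsilon\in(0,1/2]$ there is $B=B(\varepsilon)$ with the following property. For every $S$ and $G$ there are $J$ and a measurable $g:\cX\times[J]\to[-B,B]$ such that $\int g(x,u)\,G(dx)=0$, $\avg_ug(x,u)=0$, and the kernel $k'(x,y)=\avg_ug(x,u)g(y,u)$ satisfies
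\[
\|k'-k\|_{L^2(G\otimes G)}\le\varepsilon\sigma .
\]
\end{lemma}

\begin{proof}
If $\sigma=0$, take $g=0$. Otherwise choose a finite-dimensional projection $\tilde f$ of $f$ whose kernel $\tilde k$ is within $\varepsilon\sigma/3$ of $k$. Let $\zeta$ be a standard Gaussian vector, let $\omega(z)=\max\{-B/2,\min(z,B/2)\}$, and put $g_0(x,\zeta)=\omega(\langle\tilde f(x),\zeta\rangle)$.

For centered jointly Gaussian variables $\zeta_1,\zeta_2$, Gaussian interpolation gives
\[
\E\,\omega(\zeta_1)\omega(\zeta_2)=\E(\zeta_1\zeta_2)\int_0^1\pr\big\{|\zeta_1|<B/2,\ |t\zeta_2+(1-t^2)^{1/2}\zeta_2'|<B/2\big\}\,dt,
\]
where $\zeta_2'$ is an independent copy of $\zeta_2$. In our case the variances are at most $4$. Therefore
\[
|\E g_0(x,\zeta)g_0(y,\zeta)-\tilde k(x,y)|\le4\Phi(-B/4)\,|\tilde k(x,y)| .
\]
Since $\|\tilde k\|_{L^2}\le2\sigma$, the $L^2$ error is at most $\varepsilon\sigma/3$ for a suitable $B=B(\varepsilon)$.

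Subtract from $g_0$ its $G$-mean in $x$. This applies to its kernel an orthogonal projection that fixes $\tilde k$, so the error does not increase. The resulting function is bounded by $B$ and odd in $\zeta$. Evaluate it at $J/2$ independent Gaussian vectors and their negatives. By the law of large numbers in $L^2(G\otimes G)$, some realization with $J$ large adds an error of at most $\varepsilon\sigma/3$.
\end{proof}

Fix $\varepsilon$ and apply Lemma~\ref{lem:feat} in each block. Let $\sigma'^2=\iint k'^2dG\,dG$, averaged over blocks when $m>1$. Then $|\sigma'-\sigma|\le\varepsilon\sigma$.

Let $Q_q$ be the transition matrix on $[J]$ that keeps the state with probability $q$ and otherwise draws it uniformly. For $q\in(0,1)$ and $0<a<1/B$, define a law $\mathbb Q_{a,q}$ with independent blocks as follows. Given a stationary hidden sequence $\{U_t\}$, the $X_t$ are independent with densities $1+ag(\cdot,U_t)$ relative to $G$.
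\begin{itemize}
\item If $d=1$, then $\{U_t\}$ has transition matrix $Q_q$.
\item If $d=2$, then $U_t$ is the first coordinate of the chain on $[J]^2$ that moves from $(u,u')$ to $(y,y')$ with probability $Q_{\sqrt q}(u',y)Q_{\sqrt q}(u,y')$.
\end{itemize}
The second transition matrix is symmetric and has norm $\sqrt q$ on centered functions. Under it, the odd and even subsequences of $\{U_t\}$ are independent chains with transition matrix $Q_q$. In both cases the marginal of $X_t$ is $G$, and in each block $\gamma(dj)=a^2q^j\iint kk'\,dG\,dG$ for $j\ge1$. Consequently
\begin{equation}\label{eq:member}
\mathbb Q_{a,q}\in\cA_d(\G,\tau)\ \text{ if }q^{1/d}\le1-1/\tau,\qquad \eta_h\ge(1-\varepsilon)a^2q^{2h/d}\sigma^2 .
\end{equation}
Let $L_{a,q}$ be the likelihood ratio of the observations under $\mathbb Q_{a,q}$ to those under $\mathsf H_0$.

\begin{lemma}\label{lem:lan}
There are $a_0,C>0$, depending only on $q$ and $\varepsilon$, such that $-\E_0\log L_{a,q}\le Ca^4N\sigma^2$ for $a\le a_0$.

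Suppose further that $n\to\infty$ and $N\sigma^2\to\infty$. Take finitely many fixed $q_i\in(0,1)$, and sequences $a_i$ with $a_i^2\sigma'\sqrt N\to\vartheta_i<\infty$. Under $\mathsf H_0$, the variables $\log L_{a_i,q_i}$ converge jointly to a Gaussian vector with means $-I_{ii}/2$ and covariances
\[
I_{ij}=\vartheta_i\vartheta_j\,\frac{q_iq_j}{1-q_iq_j}.
\]
\end{lemma}

\begin{proof}
The data split into $dm$ independent strings, each with hidden transition matrix $Q_q$. Consider one string, indexed by $t=1,2,\dots$, and let $\sigma'$ refer to its block until the final step. Write $g_t=g(X_t,\cdot)$. Let $1+r_t$ be the density of $U_t$ given the earlier observations, relative to the uniform law. The likelihood ratio of the string is $\prod_t(1+\xi_t)$, where Bayes' formula gives
\begin{equation}\label{eq:filter}
\xi_t=a\avg(g_tr_t),\qquad r_1=0,\qquad r_{t+1}=q\,\frac{r_t+ag_t+ag_tr_t-\xi_t}{1+\xi_t}.
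\end{equation}
Under $\mathsf H_0$, the $\xi_t$ are martingale differences.

\emph{Uniform bound.} Let $B_1=2B/(1-q)$. If $\|r_t\|_\infty\le B_1a$, then $|\xi_t|\le BB_1a^2$ and
\[
\|r_{t+1}\|_\infty\le\frac{q(B_1+B+2BB_1a)\,a}{1-BB_1a^2}.
\]
Because $q(B_1+B)<B_1$, this is at most $B_1a$ when $a$ is small. By induction, $\|r_t\|_\infty\le Ca$ and $|\xi_t|\le Ca^2$ for all $t$.

\emph{Linearization.} We need errors proportional to $\sigma'$, which may tend to zero. Put $\Gamma(u,u')=\int g(x,u)g(x,u')\,G(dx)$, so that $\avg_{u,u'}\Gamma^2=\sigma'^2$. For a random function $r$ on $[J]$, define a seminorm by
\[
\|r\|_*^2=\E_0\avg_{u,u'}r(u)r(u')\Gamma(u,u').
\]
It vanishes on functions that are constant in $u$. Multiplying $r$ by a bounded scalar random variable multiplies the seminorm by at most that bound. Since $X_t$ is independent of $r_t$ under $\mathsf H_0$,
\[
\E_0\xi_t^2=a^2\|r_t\|_*^2,\qquad \|g_t\|_*=\sigma',\qquad
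\|g_tr_t\|_*^2=\E_0\avg_{u,u'}r_t(u)r_t(u')\Gamma^2(u,u')\le Ca^2\sigma'^2 .
\]
Now \eqref{eq:filter} gives $\|r_{t+1}\|_*\le q(1+Ca^2)(\|r_t\|_*+Ca\sigma')$. Hence $\|r_t\|_*\le Ca\sigma'$ for small $a$. Define $r_1^*=0$ and $r_{t+1}^*=q(r_t^*+ag_t)$. Another use of \eqref{eq:filter} gives
\[
\|r_{t+1}-r_{t+1}^*\|_*\le q\|r_t-r_t^*\|_*+Ca^2\sigma',
\]
so $\|r_t-r_t^*\|_*\le Ca^2\sigma'$. Put $\xi_t^*=a\avg(g_tr_t^*)=a^2\sum_{j=1}^{t-1}q^jk'(X_{t-j},X_t)$. These are also martingale differences bounded by $Ca^2$, and
\begin{equation}\label{eq:xi}
\E_0\xi_t^2\le Ca^4\sigma'^2,\qquad \E_0(\xi_t-\xi_t^*)^2\le Ca^6\sigma'^2 .
\end{equation}

\emph{Summation.} From now on, sums run over all strings and times. The first claim follows from \eqref{eq:xi} and the bound $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$.

For the second claim, $a_i\to0$ and $a_i^4N\sigma'^2=O(1)$. By \eqref{eq:xi}, $\sum\E_0(\xi_{t,i}-\xi_{t,i}^*)^2\to0$. Orthogonality of martingale differences and a Taylor expansion give
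\[
\log L_{a_i,q_i}=\sum\xi_{t,i}^*-\tfrac12\sum\xi_{t,i}^{*2}+o_P(1).
\]
For fixed $t$, the variables $k'(X_{t-j},X_t)$ are orthogonal. The string lengths tend to infinity, so $\E_0\sum\xi_{t,i}^*\xi_{t,i'}^*\to I_{ii'}$. Expand this product as a double sum over lags, and apply Minkowski's inequality and Lemma~\ref{lem:var} with $\tau=1$. As $|k'|\le B^2$, the variance of $\sum\xi_{t,i}^*\xi_{t,i'}^*$ is at most $Ca_i^4a_{i'}^4N\sigma'^2\to0$. The martingale central limit theorem and the Cram\'er--Wold device complete the proof.
\end{proof}

The next lemma encodes a hidden state in the observation itself. It is a randomized version of the purification idea of \citet{dww}, and is related to the shuffles used by \citet{bd}.

\begin{lemma}\label{lem:transfer}
Let $G$ be atomless. Let $\{U_t\}$ be a stationary finite Markov chain with transition matrix $Q$ and strictly positive marginal $\pi$. Given this chain, let the $X_t$ be independent with laws $G_{U_t}$, where $\sum_u\pi_uG_u=G$. For any $n,h$ and $\varepsilon>0$, there is a mixture of stationary Markov chains on $\cX$ with the following properties.
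\begin{itemize}
\item[(i)] Each chain has marginal $G$, and its transition operator is unitarily equivalent to $Q\oplus0$ by a map that preserves constants.
\item[(ii)] For each chain, $\E\|\E(f_h\mid X_0)\|^2$ is within $\varepsilon$ of the value of $\E\|\E(f_h\mid U_0)\|^2$ in the hidden model.
\item[(iii)] The laws of $(X_1,\dots,X_n)$ under the mixture and the hidden model are within $\varepsilon$ in total variation.
\end{itemize}
\end{lemma}

\begin{proof}
Up to null sets, identify $(\cX,G)$ with $[0,1)$ under Lebesgue measure. Put $p_u=\pi_u\,dG_u/dG$, so that $\sum_up_u=1$. Let $p_u^{(i)}$ and $f^{(i)}$ be the averages of $p_u$ and $f$ over dyadic cells of order $i$. They converge in $L^1$ to $p_u$ and $f$.

Regard each cell as a circle, and divide it into arcs with colors $u$ and relative lengths $p_u^{(i)}$. Rotate the cells by independent uniform angles. Every resulting coloring $\mathfrak c$ satisfies $G(\mathfrak c=u)=\pi_u$. Consider the chain whose transition density relative to $G$ is
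\[
Q\{\mathfrak c(x),\mathfrak c(y)\}/\pi_{\mathfrak c(y)} .
\]
It preserves $G$. Its operator acts as $Q$ on functions of the color and vanishes on their orthogonal complement. This proves (i).

For this chain, the quantity in (ii) is $\sum_u\pi_u\|\sum_{u'}Q^h(u,u')\mu_{u'}\|^2$, with $\mu_u=\pi_u^{-1}\int_{\mathfrak c=u}f\,dG$. The same formula holds for the hidden model with $\mu_u=\pi_u^{-1}\int fp_u\,dG$. Since $\int_{\mathfrak c=u}f^{(i)}dG=\int f^{(i)}p_u\,dG$, the two versions of $\mu_u$ differ by at most $2\|f-f^{(i)}\|_{L^1}/\pi_u$, for every rotation. This proves (ii) for large $i$.

If $x_1,\dots,x_n$ lie in distinct cells, their colors are independent. The mixture density at such a point is
\[
\sum_{u_1,\dots,u_n}\pi_{u_1}\prod_{t<n}Q(u_t,u_{t+1})\prod_{t\le n}\frac{p_{u_t}^{(i)}(x_t)}{\pi_{u_t}} .
\]
This expression converges in $L^1(G^{\otimes n})$ to the density of the hidden model. The remaining points have measure at most $n^22^{-i}$, and all densities involved are bounded by $(\min_u\pi_u)^{-n}$. This proves (iii).
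\end{proof}

\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Power of the test.} Take any sequence of alternatives in $\mathcal B_h(\delta)$, and put $\Delta_n=\theta\sqrt N/(\sigma\sqrt\ell)$. Proposition~\ref{prop:w} gives $\Delta_n\ge\delta$. By \eqref{eq:sj}, we may pass to a subsequence along which $s/\sigma$ converges in $[1,\infty]$ and $\Delta_n\to\Delta\in[\delta,\infty]$. By (C2) and \eqref{eq:scale}, the differences $\hat\sigma-\sigma$, $\check\sigma-\sigma$ and $\hat s-s$ are all $o_P(\sigma)$.

Suppose first that $\lim s/\sigma>1$. By \eqref{eq:guard}, there is $c'>0$ such that $Z'\ge c'\sqrt N\sigma$ with probability tending to one. Since $n\sigma^2\to\infty$, this exceeds $(n\hat\sigma^2)^{1/4}$ with probability tending to one. So the power tends to one.

Suppose next that $s/\sigma\to1$. By Lemma~\ref{lem:mart} and independence of the blocks,
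\[
\frac{\var\sum_bR_b}{\ell N\sigma^2}\le C\Big(\frac{\tau\Delta_n}{\sigma\sqrt N}+\frac{\tau^2}{n\sigma^2}\Big)=o(1+\Delta_n).
\]
Lemmas~\ref{lem:mart} and~\ref{lem:scale} therefore give
\begin{equation}\label{eq:Z}
Z=\Delta_n+\frac{\sum_{b,t}D_{tb}}{\sigma\sqrt{\ell N}}+o_P(1+\Delta_n),
\end{equation}
where the middle term has bounded variance. If $\Delta=\infty$, the power again tends to one.

If $\Delta<\infty$, then $\theta=O(\sigma/\sqrt N)=o(\sigma^2)$. We show that the middle term of \eqref{eq:Z} is asymptotically standard normal. Expand $K_t^2=\sum_{j,j'}w_jw_{j'}k_{t-j,t}k_{t-j',t}$. For the diagonal terms, \eqref{eq:sj} and $w_j\le1$ give
\[
0\le\sum_jw_j^2(s_j^2-\sigma^2)\le\bar w(s^2-\sigma^2)=o(\sigma^2).
\]
For $j'>j$, condition on the chain from time $t-j'+1$ onward. By reversibility, this replaces $f_{t-j'}$ with $Pf(Y_{t-j'+1})$. In each block it follows that
\[
|\E k_{t-j,t}k_{t-j',t}|\le2s_j\sqrt{\eta_1}.
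\]
By the Cauchy--Schwarz inequality, the off-diagonal terms averaged over blocks total at most $Cs\sqrt\theta=o(\sigma^2)$. Hence $\E\sum_{b,t}K_{tb}^2=\{1+o(1)\}\ell N\sigma^2$.

Lemma~\ref{lem:var}, applied to the same expansion with $|k|\le4$, gives
\[
\var\sum_{b,t}K_{tb}^2\le CN\tau s^2=o(N^2\sigma^4).
\]
Also $\E\sum_{b,t}(K_{tb}-D_{tb})^2\le CN\theta=o(N\sigma^2)$. Thus $\sum_{b,t}D_{tb}^2/(\ell N\sigma^2)\to1$ in probability. Ordered by block and then by time, the $D_{tb}$ are uniformly bounded martingale differences, and $N\sigma^2\to\infty$. The martingale central limit theorem gives $Z\to N(\Delta,1)$ in distribution.

In every case the lower limit of the power is at least $\Phi(\delta-z_{1-\alpha})$. The sequence of alternatives was arbitrary, so the same holds for the infimum. Part (b) will supply the matching upper limit.

\emph{Size.} Under $\mathsf H_0$ we have $s=\sigma$ and $\theta=0$, and the same argument gives $Z\to N(0,1)$. The quantity $\hat\sigma$ is permutation invariant. Conditional Chebyshev's inequality gives
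\[
\pr\{Z'>(n\hat\sigma^2)^{1/4}\}\le\E_0\min\{1,(n\hat\sigma^2)^{-1/2}\}\to0 .
\]

\emph{Lower bound.} Fix $\varepsilon\in(0,1/2)$. Take $q=\rho$ if $\ell\ge2$, and $q=\varepsilon$ if $\ell=1$. In both cases $q^{1/d}\le1-1/(4h)\le1-1/\tau$. Put
\begin{equation}\label{eq:a}
a^2=\frac{\eta_h^*(\delta)}{(1-2\varepsilon)q^\ell\sigma^2}.
\end{equation}
Then $a\to0$. By \eqref{eq:member}, $\mathbb Q_{a,q}$ eventually lies in $\mathcal B_h(\delta)$, with $\eta_h>\eta_h^*(\delta)$. Every subsequence has a further subsequence along which $\sigma'/\sigma\to\varsigma\in[1-\varepsilon,1+\varepsilon]$. Along it, Lemma~\ref{lem:lan} gives $\log L_{a,q}\to N(-I/2,I)$ under $\mathsf H_0$, with
\begin{equation}\label{eq:I}
I=\frac{\delta^2\varsigma^2}{(1-2\varepsilon)^2}\cdot\frac{q^{2-2\ell}}{\kappa_\ell(1-q^2)} .
\end{equation}
The last factor equals $1$ if $\ell\ge2$, and $(1-\varepsilon^2)^{-1}$ if $\ell=1$.

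For any $y>0$, the power of $\psi_n$ at $\mathbb Q_{a,q}$ is
\[
1-\E_0L_{a,q}(1-\psi_n)\le1-\E_0\min(L_{a,q},y)+y\,\E_0\psi_n .
\]
With $y=\exp(\sqrt I\,z_{1-\alpha}-I/2)$, the upper limit of the right side is at most $\Phi(\sqrt I-z_{1-\alpha})$. Letting $\varepsilon\to0$ proves (b) and completes (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Write $\delta=\chi\sqrt{2\log\log H}$.

(a) The level follows from Theorem~\ref{thm:exact} and a union bound. For each $h\le H$ there is $h'\in\mathcal H$ with $h'\le h\le\chi_1h'$. The sequence $\kappa_\ell/\ell^2$ is nonincreasing. Indeed, it equals one at $\ell=1,2$, and the derivative of $\log\kappa_\ell$ is $\log\{\ell/(\ell-1)\}\le2/\ell$ for $\ell\ge2$. Since $\eta_{h'}\ge\eta_h$, we obtain $\mathcal B_h(\delta)\subset\mathcal B_{h'}(\delta/\chi_1)$.

By Theorem~\ref{thm:exact}, the lower limit of the worst-case power is at least $\Phi(\delta/\chi_1-z_{1-\alpha/|\mathcal H|})$. This tends to one, because $|\mathcal H|=O(\log H)$, $z_{1-\alpha/|\mathcal H|}\le\{2\log(|\mathcal H|/\alpha)\}^{1/2}$ and $\chi>\chi_1$.

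(b) Take the horizons $h_i=\lceil\log H\rceil^i$, $i=1,\dots,M$, where $M$ is the largest index with $h_M\le H$. Then $\log M\sim\log\log H$. Fix $\varepsilon>0$ and $\chi_2$ with $\chi(1+\varepsilon)/(1-2\varepsilon)<\chi_2<1$ and $\varepsilon<1/2$. For each $h_i$ use the alternative \eqref{eq:a}, with $q_i^2=1-d/(2h_i)$ and the same features $g$.

Fix a large $H$, and pass to a subsequence in $n$ as before. The value $I$ in \eqref{eq:I} is the same for all $i$, and $I\le2\chi_2^2\log M$. By Lemma~\ref{lem:lan}, the log likelihood ratios have limiting covariance matrix $I\Lambda$. Its diagonal is $I$, and for $i<j$,
\[
0\le\Lambda_{ij}=\frac{\{(1-q_i^2)(1-q_j^2)\}^{1/2}}{1-q_iq_j}\le2(h_i/h_j)^{1/2}.
\]
Thus $\Lambda$ and $\Lambda^{1/2}$ are within $O\{(\log H)^{-1/2}\}$ of the identity $\mathbf I_M$ in operator norm.

The total variation distance between $\mathsf H_0$ and the uniform mixture of our alternatives is $\E_0(1-M^{-1}\sum_iL_{a_i,q_i})_+$. By weak convergence, it tends to the distance between $N(0,\mathbf I_M)$ and the uniform mixture of the laws $N(\sqrt I\Lambda^{1/2}e_i,\mathbf I_M)$, where the $e_i$ are the standard basis vectors. Replacing $\Lambda$ by $\mathbf I_M$ changes this distance by $O\{(I/\log H)^{1/2}\}=o(1)$ as $H\to\infty$.

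Choose $1<r<\min(2,\chi_2^{-2})$. For independent centered variables, $\E|\sum_i\xi_i|^r\le2\sum_i\E|\xi_i|^r$ \citep{vbe}. With independent standard normal $\zeta_i$, this gives
\[
\E\Big|\frac1M\sum_{i=1}^Me^{\sqrt I\zeta_i-I/2}-1\Big|^r\le CM^{1-r}e^{r(r-1)I/2}\le CM^{(r-1)(r\chi_2^2-1)}\to0 .
\]
So the distance tends to zero as $H\to\infty$, uniformly in the chosen subsequence. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) The level follows from conditional Chebyshev's inequality. Here $d=2$, $h=1$ and $\theta=\eta_1$. Assume that $n\eta_1\ge C_0(\tau+\sqrt n\sigma)$, with $C_0$ to be chosen. Since $\eta_1\le1$, we have $\tau\le n/C_0$. Put $u=\sigma+\sqrt{\tau/n}$, so that $1\le\sqrt n\,u\le n\eta_1/C_0$. By \eqref{eq:scale}, there is $C_1=C_1(\beta)$ such that, with probability at least $1-\beta/2$,
\[
\hat\sigma\le C_1u,\qquad\check\sigma\le C_1u,\qquad\hat s\ge s-C_1u .
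\]
If $s\ge C_2u$, then on this event \eqref{eq:guard} gives $Z'\ge c\{(C_2-C_1)^2-4C_1^2\}/C_1$. We fix $C_2>3C_1$ so large that this exceeds $\sqrt{2/\alpha}$.

If $s<C_2u$, then for large $C_0$, Lemma~\ref{lem:mart} gives $\E T\ge n\eta_1/2$ and
\[
\var\,T\le C(nC_2^2u^2+n\tau\eta_1+\tau^2)\le C(n\eta_1)^2\Big(\frac{C_2^2+1}{C_0^2}+\frac1{C_0}\Big).
\]
Hence $T\ge n\eta_1/4$ with probability at least $1-\beta/2$, once $C_0$ is large. On the event above, $V(\bS)^{1/2}\le CC_1n\eta_1/C_0$. Increasing $C_0$ if necessary gives $Z>\sqrt{2/\alpha}$ with probability at least $1-\beta$.

(b) We first record a bound that holds for every $m$, provided that $N\sigma^2\ge1$ and $\tau\ge2$. Take $d=1$, $q=\varepsilon=1/2$ and $a^2=c_0/(\sigma\sqrt N)$. By \eqref{eq:member}, Lemma~\ref{lem:lan} and Pinsker's inequality, a small enough $c_0=c_0(\beta)$ gives
\begin{equation}\label{eq:weak}
\mathbb Q_{a,q}\in\cA_1(\G,\tau),\qquad \eta_1\ge\frac{c_0\sigma}{8\sqrt N},\qquad \tfrac12\E_0|L_{a,q}-1|\le\beta/2 .
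\end{equation}
If $\sigma/\sqrt n\ge\tau/n$, then $n\sigma^2\ge1$, and \eqref{eq:weak} proves the claim because $v\le1$.

Otherwise choose a finite partition into sets $E_1,\dots,E_J$ of positive mass such that
\[
\sum_{u}G(E_u)\Big\|\int f\,dG(\cdot\mid E_u)\Big\|^2\ge v/2 .
\]
This is possible because simple functions are dense in $L^2$. Put $p_*=\beta\tau/(4n)$, $\pi_0=1-p_*$ and $\pi_u=p_*G(E_u)$ for $u\ge1$. Let a stationary hidden chain keep its state with probability $1-1/\tau$ and otherwise redraw it from $\pi$. State $0$ emits from $G$, and state $u\ge1$ emits from $G(\cdot\mid E_u)$.

This process lies in $\cA_1(G,\tau)$ and has $\eta_1\ge(1-1/\tau)^2p_*v/2\ge\beta v\tau/(32n)$. The probability that some nonzero state occurs at times $1,\dots,n$ is at most $p_*(1+n/\tau)\le\beta/2$. Given that none occurs, the data are i.i.d.\ from $G$. The power is therefore at most $\alpha+\beta/2$.
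\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hdlss}]
(a) By Proposition~\ref{prop:spec},
\[
\E T_{2,3}=\gamma(2)-\gamma(3)=\int\lambda^2(1-\lambda)\,d\nu\ge\eta_1/\tau .
\]
By Lemma~\ref{lem:var}, the average at lag $j\in\{2,3\}$ in one block has variance at most $2(j+\tau)/(n-j)\le32\tau/n$. Hence $\var\,T_{2,3}\le128\tau/N$. Under $\mathsf H_0$ the mean is zero and we may take $\tau=1$. Both claims follow from Chebyshev's inequality.

(b) This follows from \eqref{eq:weak}.

(c) It suffices to take $n=3$. Code $x_\pm$ as $\pm1$. Independently for each block, choose the stationary symmetric two-state chain whose second eigenvalue $\lambda$ is $1/2$ with probability $3/4$ and $-1/2$ with probability $1/4$. Every resulting process lies in $\cA_2(\G,2)$ and has the stated $\eta_1$. Under the mixture, in each block,
\[
\E X_1X_2=\E X_2X_3=\E\lambda=\tfrac14,\qquad \E X_1X_3=\E\lambda^2=\tfrac14,
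\]
and all odd moments vanish.

Now instead make each block i.i.d., with mean $1/2$ or $-1/2$ chosen by independent fair coins. This mixture has the same moments, and moments determine a law on $\{-1,1\}^3$. Thus a mixture of alternatives equals a mixture of null laws. The average power is at most $\alpha$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
(a) Every alternative used in the four lower bounds has a finite hidden chain in each block. Apply Lemma~\ref{lem:transfer} independently to the blocks. By (i), reversibility, positivity and the bound on the spectrum are preserved. For each $n$ and $m$, the errors in (ii) and the sum of the errors in (iii) can be made arbitrarily small.

In Theorems~\ref{thm:exact} and~\ref{thm:adapt}, the alternatives have $\eta_h>\eta_h^*(\delta)$. We preserve this inequality and make the total variation error at most $1/n$. In Theorems~\ref{thm:rate} and~\ref{thm:hdlss}, we halve $c$ and make that error smaller than $\beta/2$. Some member of a mixture has power no larger than the average, so the conclusions follow.

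(b) If $v=0$, take the i.i.d.\ process. Otherwise choose a partition as in the proof of Theorem~\ref{thm:rate}, with $v/2$ replaced by $v-\varepsilon/2$. Let $\{J_t\}$ be i.i.d.\ labels with probabilities $G(E_u)$. Put $U_t=(J_t,J_{t+1})$, and draw $X_t$ from $G(\cdot\mid E_{J_t})$. The observations are then i.i.d.\ from $G$. However, $U_0$ determines $J_1$, so $\E\|\E(f_1\mid U_0)\|^2\ge v-\varepsilon/2$. The square of the transition matrix of $\{U_t\}$ is the projection onto constants. Lemma~\ref{lem:transfer}, with tolerance $\varepsilon/2$, yields a mixture of Markov chains with the required independence and predictability. Its average power is at most $\alpha+\varepsilon/2$, and the claim follows.
\end{proof}

\end{document}
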